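# Perfect learning of a perceptron of large synaptic depth: the exact batch and on-line thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian examples are needed to identify a binary-output perceptron whose $N$ weights are drawn uniformly from $2L+1$ equally spaced values, when both $N$ and $L$ tend to infinity. Let $\alpha$ be the number of examples per weight. For $\ln L=o(N)$, perfect learning has a sharp threshold at $\alpha\sim\kappa_BL$ for unrestricted students, and at $\alpha\sim\kappa_OL$ for on-line students with $o(N^2)$ bits of memory. The constants are given by explicit formulas, with $\kappa_B\approx2.01$ and $\kappa_O\approx8.3$. The on-line threshold is attained by clipping a precursor stored in $O(N\ln NL)$ bits. For $L=e^{(\lambda+o(1))N}$, the batch threshold is multiplied by $\max(1,e^{\lambda-\lambda_*})$, with an explicit $\lambda_*>0$. These theorems replace the estimate $\alpha\propto\sqrt{L\ln NL}$, and show that neither threshold has a crossover at $L\sim\sqrt N$.

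## I. Introduction

A perceptron with discrete weights can be learned exactly from finitely many examples, whereas one with continuous weights cannot. The synaptic depth $L$ interpolates between the two, and one would like to know what perfect learning costs as $L$ grows.

Rosen-Zvi and Kanter [1] studied this question by training a continuous precursor and clipping it. From order-parameter equations and simulations they obtained a generalization error $\exp(-K\alpha^2)$ with $K\propto1/L$. They inferred perfect learning at $\alpha\propto\sqrt{L\ln NL}$, and argued for a crossover to continuous behavior at $L\sim\sqrt N$.

More is known at fixed depth. Replica calculations give a batch transition at $\alpha\approx1.245$ for Ising weights [2], and similar transitions for other alphabets [3]. Barbier et al. [4] proved the underlying entropy formula for a fixed prior and fixed $\alpha$. For on-line learning of Ising weights, a mean-field analysis of simple rules gives $\alpha\propto\sqrt{\ln N}$ [5], while the Bayesian rule of Solla and Winther [6] is predicted to reach zero error at $\alpha\approx4.4$. Manoel et al. [7] analyzed mini-batch versions of that rule, and their optimality among procedures that retain only marginals. Lower bounds against all students with subquadratic memory are known for linear regression, with non-sharp constants [8,9]. None of these works gives the threshold when $L$ grows with $N$, where $\alpha$ itself diverges.

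For a uniformly drawn teacher, Gaussian inputs and $L\to\infty$, we prove the following.

(a) If $\ln L=o(N)$, the batch threshold is $(\kappa_B+o(1))L$, with no restriction on computation.

(b) In the same range, the threshold for on-line students with $o(N^2)$ bits is $(\kappa_O+o(1))L$. It is attained with $O(N)$ operations per example on average, and $\kappa_O\ge2\kappa_B$.

(c) If $(\ln L)/N\to\lambda<\infty$, the batch threshold is $(\kappa_B+o(1))L\max(1,e^{\lambda-\lambda_*})$. Beyond $\lambda_*$ it is set by the volume of the continuous version space.

(d) Consequently, within these ranges, the rate $\sqrt{L\ln NL}$ is beaten on-line when $L\ll\ln N$, and no student attains it when $L\gg\ln N$.

Section II defines the model. Section III introduces the order parameters and states the theorems. Section IV shows how clipping turns approximate learning into perfect learning. Section V treats on-line learning. Sections VI and VII treat batch learning and the crossover, and Section VIII lists open questions.

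## II. The Model

### A. The Architecture

We multiply the teacher of [1] by $L$. Thus $w$ is uniform on $\mathcal A^N$, where $\mathcal A=\{-L,\dots,L\}$, and each weight has variance $\sigma^2=L(L+1)/3$. The inputs $\xi^j$ are independent standard Gaussian vectors, and the outputs are $S^j=\operatorname{sign}(w\cdot\xi^j)$. In the negligible case $w=0$, the outputs are fair coins.

Put $z^j=S^j\xi^j$. The signs $S^j$ are independent of $w$ and of all the $z^j$. A vector $v$ is *consistent* if $v\cdot z^j>0$ for all $j$. A vector at angle $\vartheta$ from $w$ has generalization error $\vartheta/\pi$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and set
$$f=\varphi/\Phi,\qquad c_0=\sqrt{2/\pi}\int\varphi f\approx0.72 .$$
We measure the number $P=\alpha N$ of examples by a fixed *time* $\tau>0$:
$$P=\lfloor\tau\sigma N/c_0\rfloor .$$

Throughout, $N\to\infty$ and $L=L(N)\to\infty$, possibly very slowly. "With high probability" (whp) means with probability $1-o(1)$. We write $\hat v=v/|v|$, and $o_P$, $O_P$ applied to vectors refer to the Euclidean norm. Entropy $H$, mutual information $I$ and relative entropy KL are in nats. Constants $C$ never depend on $N$ or $L$.

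### B. The Students

A *batch student* is any randomized function of the examples. An *on-line student* with $M$ bits keeps one of $2^M$ states between examples. Its next state is an arbitrary measurable function of its state, the current example, the index $j$ and an independent random seed. Its output depends on the last state and the seed.

Learning is *perfect* if the output equals $w$. *Clipping* replaces each coordinate by the nearest element of $\mathcal A$. It at most doubles the error in each coordinate.

## III. The Order Parameters

The basic order parameter is the precision $\gamma$ with which one weight is known. Let $\nu_{\beta,\gamma}$ be the law on $\mathcal A$ proportional to $\exp(\beta a-\gamma a^2/2)$, and let $m_\gamma(\beta)$ be its mean. If $\beta=\gamma w_1+\sqrt\gamma g$ with $g$ standard Gaussian, this is the posterior of $w_1$. Let $V_L(\gamma)$ and $\mathcal H_L(\gamma)$ be its expected variance and entropy. Then $V_L$ is nonincreasing, and $\mathcal H_L'=-V_L/2$ by the I-MMSE identity [10].

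Fix $\gamma_0>0$ and let $\gamma\ge\gamma_0$. A point at distance $d$ from the mode of $\nu_{\beta,\gamma}$ has mass at most $e^{-\gamma d(d-1)/2}$. Hence all moments about the mode are bounded uniformly in $\beta$ and $L$. In particular, $m_\gamma$ is uniformly Lipschitz. Clipping $\beta/\gamma$ gives, for all $\gamma>0$,
$$V_L(\gamma)\le4\gamma^{-1}\,\mathbb E[g^2;|g|\ge\sqrt\gamma/2]\le C\gamma^{-1}e^{-\gamma/16}.\tag{1}$$

Define
$$\mathcal H(\gamma)=\mathbb E\ln\sum_{d\in\mathbb Z}e^{\sqrt\gamma gd-\gamma d^2/2},$$
and let $V(\gamma)>0$ be the expected variance of the law on $\mathbb Z$ with these weights. Restricting the sum to $\mathcal A-w_1$ gives $\mathcal H_L$ and $V_L$. Therefore $\mathcal H_L\le\mathcal H$, and by dominated convergence
$$\mathcal H_L\to\mathcal H,\qquad V_L\to V,\qquad \mathcal H(\gamma)=\tfrac12\int_\gamma^\infty V .$$
By (1), the two times
$$\tau_B=\sup_{\gamma>0}\sqrt{2\gamma\mathcal H(\gamma)},\qquad \tau_O=\int_0^\infty\sqrt{V(\gamma)}\,d\gamma$$
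are finite.

**Theorem 1 (batch).** *Let $L\to\infty$ and $(\ln L)/N\to\lambda\in[0,\infty)$. Put $\tau_c=\max(\tau_B,\sqrt{2\pi}\,e^\lambda)$.*

*(i) If $\tau>\tau_c$, then whp $w$ is the only consistent vector in $\mathcal A^N$.*

*(ii) If $\tau<\tau_c$, every student learns perfectly with probability $o(1)$.*

**Theorem 2 (on-line).** *Let $L\to\infty$ and $\ln L=o(N)$.*

*(i) If $\tau>\tau_O$, some on-line student learns perfectly whp, using $O(N\ln NL)$ bits and on average $O(N)$ real operations per example.*

*(ii) If $\tau<\tau_O$, every on-line student with $o(N^2)$ bits learns perfectly with probability $o(1)$.*

The constants of the Introduction are $\kappa_{B,O}=\tau_{B,O}/(\sqrt3c_0)$ and $\lambda_*=\ln(\tau_B/\sqrt{2\pi})$. If $p$ is the density of $g/\sqrt\gamma$ modulo 1, then $\mathcal H(\gamma)=\frac12\ln(2\pi e/\gamma)+\int_0^1p\ln p$. The integral is positive, so the choice $\gamma=2\pi$ shows that $\lambda_*>0$. Monotonicity of $V$ gives
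$$2\gamma\mathcal H(\gamma)\le\int_0^\gamma\!\sqrt V\,\int_\gamma^\infty\!\sqrt V\le\tau_O^2/4,$$
so $\tau_O\ge2\tau_B$. Rough quadrature gives $\tau_B\approx2.51$, $\tau_O\approx10.3$ and $\lambda_*\approx0.002$. The proofs do not use these values.

We record two tools. First, let $\nu=\bigotimes_i\nu_{B_i,\gamma}$ with $\gamma\ge\gamma_0$, and let $m$ be its mean. For any law $\mu$ on $\mathcal A^N$ and any orthogonal projection $\Pi$ of rank at most $A$,
$$\mathbb E_\mu|\Pi(w-m)|^2\le C\,[\mathrm{KL}(\mu\|\nu)+A].\tag{2}$$
Indeed, let $C_1$ bound the variance of $\nu_{\beta,\gamma}$ for all $\beta$. Then $\mathbb E_\nu e^{x\cdot(w-m)}\le e^{C_1|x|^2/2}$. Averaging over a Gaussian $x$ in the range of $\Pi$ gives $\mathbb E_\nu e^{|\Pi(w-m)|^2/4C_1}\le2^{A/2}$. Now (2) follows from the Gibbs inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F$.

Second, let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and let
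$$D(y)=\mathbb E\cos2\pi yw_1=\frac{\sin\pi(2L+1)y}{(2L+1)\sin\pi y}.$$
Then
$$|D(y)|\le\frac1{4L\|y\|},\qquad D(y)>\tfrac12\ \Longrightarrow\ 1-D(y)\ge8\sigma^2\|y\|^2.\tag{3}$$
For the implication, the first bound gives $\|y\|<1/(2L)$, and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$.

## IV. Clipping and Perfect Learning

Freeze a unit vector $J$, read $n$ new examples, and form
$$J'=J+\frac{\sqrt{2\pi}}n\sum_{j:\,J\cdot z^j<0}z^j.\tag{4}$$
This perceptron step is also the basic step of binary iterative hard thresholding [11]. Put $s=\sqrt{2\pi n'}/n$, where $n'$ is the number of terms in the sum. The student knows $s$.

**Lemma 1.** *Fix $w$ and $J$ at angle $\vartheta$. Then $J'=\hat w+sG+\zeta$, where $G$ is a standard Gaussian vector independent of $s$, and*
$$\mathbb Es^2=2\vartheta/n,\qquad\mathbb E|\zeta|^2\le8\vartheta/n,\qquad\mathbb E|J'-\hat w|^2\le2N\vartheta/n .$$

*Proof.* A mistake has probability $\vartheta/\pi$, and
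$$\mathbb E[z;J\cdot z<0]=\tfrac12\mathbb E[(\operatorname{sign}w\cdot\xi-\operatorname{sign}J\cdot\xi)\,\xi]=(\hat w-J)/\sqrt{2\pi}.$$
Take a plane containing $w$ and $J$. A mistake depends only on the direction of the component of $\xi$ in this plane. So the in-plane part of $J'-\hat w$ is centered, with mean square at most $4\vartheta/n$. Given the in-plane components, the rest is isotropic Gaussian with variance $s^2$ per coordinate. Complete it to $sG$ with two independent coordinates, and subtract these in $\zeta$. ∎

**Lemma 2.** *(a) Start from any unit $J_0$, and obtain $J_{k+1}$ from $J_k$ by (4) with $n=2^kN$, followed by normalization. Then $\mathbb E\angle(J_k,w)\le100\cdot2^{-k}$.*

*(b) Suppose $|w|\ge L\sqrt N/2$. Given $v\in\mathcal A^N$ with $|v-w|\le\epsilon\sqrt N$ and $\epsilon\le1/32$, steps (4) alternated with clipping find $w$ from at most $C\sqrt\epsilon\,LN$ examples. The failure probability is at most $C\epsilon^{1/4}$, and $C$ is absolute.*

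*Proof.* We use $\angle(x,w)\le\pi|x-w|/|w|$. In (a), Lemma 1 and induction give
$$\mathbb E\angle(J_{k+1},w)\le\pi(200\cdot4^{-k})^{1/2}\le45\cdot2^{-k}.$$

In (b), apply (4) with $J=\hat v$ and $n=\lceil\sqrt\epsilon\,LN\rceil$, and clip $|v|J'$ to get $v'$. Here $\vartheta\le2\pi\epsilon/L$ and $|v|\le L\sqrt N$, so $|v|^2\,\mathbb E(s^2+|\zeta|^2)\le C\sqrt\epsilon$. Outside an event of probability $C\epsilon^{1/4}$, we have $|v|s\le\epsilon^{1/8}$ and $|v||\zeta|\le1/8$.

Each coordinate of $|v|\hat w-w$ is at most $2\epsilon$ in absolute value. Hence
$$\big||v|J'_i-w_i\big|\le\tfrac3{16}+\epsilon^{1/8}|G_i| .$$
Thus $v'_i=w_i$ unless $4\epsilon^{1/8}|G_i|\ge1$, and in that case $|v'_i-w_i|\le4\epsilon^{1/8}|G_i|$. It follows that $|v'-w|^2\le\sum_i(4\epsilon^{1/8}G_i)^{24}$. This sum has mean $C\epsilon^3N$, so it exceeds $\epsilon^2N/4$ with probability at most $C\epsilon$.

Repeat with $\epsilon/2,\epsilon/4,\dots$ until the distance bound is below 1. Both the sample sizes and the failure probabilities are bounded by geometric series. ∎

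## V. On-line Learning

### A. Dynamics of the Weights

Call a precursor $B$ *calibrated at $\gamma$* if
$$B=\gamma w+\sqrt\gamma\,G+o_P(\sqrt N),$$
where $G$ is standard Gaussian and independent of $w$, and the unread inputs are independent of $(w,B,G)$.

One *stage* raises $\gamma$ by a fixed amount $\Delta$. Write $V=V(\gamma)$ and set
$$m=(m_\gamma(B_i))_i,\quad J=\hat m,\quad\theta=\sqrt V/\sigma,\quad n=\lceil\Delta\sqrt V\sigma N/c_0\rceil .$$
Note that $c_0n\theta=(1+o(1))\Delta VN$. Read $n$ examples and accumulate
$$B'=B+\Delta m+\frac1{\sqrt{NV}}\sum_jf(t_j)\,[z^j-(J\cdot z^j)J],\qquad t_j=\frac{J\cdot z^j}\theta.\tag{5}$$
This is a staged form of the Bayesian rule of [6,7], with the modulation function of Kinouchi and Caticha [12].

Write $\hat w=J\cos\vartheta+b\sin\vartheta$, with $b$ a unit vector orthogonal to $J$, and put $\chi=\theta\cot\vartheta$. Given $w$ and $J$, the pair $t=J\cdot z/\theta$, $g=b\cdot z$ has density
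$$2\theta\varphi(\theta t)\varphi(g)\mathbf 1(g+\chi t>0).$$
The function $f$ has Gaussian decay at $+\infty$ and linear growth at $-\infty$. As $\theta\to0$ and $\chi\to1$, dominated convergence therefore gives
$$\mathbb Ef(t)^2=(c_0+o(1))\theta,\qquad\mathbb Ef(t)g=(c_0+o(1))\theta,\tag{6}$$
and, with $f=f(t)$,
$$\mathbb E\big[\sqrt f+f+f|t|+f^4+f^2g^2-\ln\Phi(t)\big]\le C\theta.\tag{7}$$

**Lemma 3.** *If $B$ is calibrated at $\gamma$, then $|w-m|^2$ and $|w|^2\sin^2\vartheta$ both equal $N(V+o_P(1))$, and $\chi=1+o_P(1)$. Moreover, $B'$ is calibrated at $\gamma+\Delta$.*

*Proof.* First omit the error term in $B$. The variables $w_i-m_i$ are then i.i.d., with second moment $V_L$ and bounded fourth moment. Given $B$, they are independent and centered. Hence
$$|w-m|^2=N(V+o_P(1)),\qquad J\cdot(w-m)=o_P(\sqrt N).$$
Restoring the error changes $m$ by $o_P(\sqrt N)$ and $J$ by $o_P(1)$, which preserves both relations. As $|w|=(1+o_P(1))\sigma\sqrt N$, the first assertions follow. We also get $\sqrt{NV}\,b=w-m+o_P(\sqrt N)$.

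The sum in (5) equals
$$\Big(\sum_jf(t_j)g_j\Big)b+\Big(\sum_jf(t_j)^2\Big)^{1/2}\Pi G',$$
where $G'$ is a fresh standard Gaussian vector and $\Pi$ projects off $J$ and $b$. By (6), (7) and Chebyshev's inequality, both scalar sums are $(1+o_P(1))\Delta VN$. Thus $B'=B+\Delta w+\sqrt\Delta\,G'+o_P(\sqrt N)$. ∎

### B. Reaching the Threshold

The examples carry no information about $|w|$ given $\hat w$. The typical value of $|w|$ has relative error $N^{-1/2}$, which is enough for clipping only when $L\ll\sqrt N$. We recover the norm instead from the periodicity of the precursor.

*Proof of Theorem 2(i).*

*Initial direction.* Fix a small $\eta>0$, and put $\gamma_0=\eta^3$ and $s_0^2=1/(\gamma_0\sigma^2N)$. Run Lemma 2(a) through the step with $2^k\in[\eta\sigma,2\eta\sigma)$, and do not normalize that step. This uses at most $4\eta\sigma N$ examples. In the last step $\mathbb Es^2\le200/(\eta^2\sigma^2N)$, so $\Pr(s>s_0)\le200\eta$.

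If $s\le s_0$, add $\sqrt{s_0^2-s^2}$ times the next input to $J'$, and multiply by $\sigma\sqrt N$. By Lemma 1 the result is
$$X=\omega w+\gamma_0^{-1/2}G+O_P(1),\qquad\omega=\sigma\sqrt N/|w|=1+O_P(N^{-1/2}).$$
We count $s>s_0$ as a failure. On that event, for the analysis only, we substitute a vector $X$ of exactly this form.

*Initial scale.* Let $y_*$ maximize $N^{-1}\sum_i\cos2\pi yX_i$ over $y\in(LN)^{-1}\mathbb Z$ with $|y-1|\le N^{-1/3}$. Since the $w_i$ are integers, this average differs from $\Psi(y\omega-1)$ by a uniform $o_P(1)$, where
$$\Psi(x)=N^{-1}\sum_i\cos2\pi(xw_i+\gamma_0^{-1/2}G_i).$$
The function $\Psi$ is $2\pi L$-Lipschitz and has mean $e^{-2\pi^2/\gamma_0}D(x)$. Apply Hoeffding's inequality on a grid of $O(LN)=e^{o(N)}$ points. It shows that $\Psi$ is within $o_P(1)$ of its mean, uniformly on $|x|\le1/2$.

Whp some admissible $y$ has $|y\omega-1|\le2/(LN)$. Hence $D(y_*\omega-1)\to1$ in probability, and (3) gives $y_*\omega-1=o_P(1/\sigma)$. So $B=\gamma_0y_*X$ is calibrated at $\gamma_0$.

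*Main phase.* Apply (5) at $\gamma_k=\gamma_0+k\Delta$ until a large value $\Gamma$ is reached. Since $V$ is nonincreasing, this takes time at most $\tau_O+\Delta\sqrt{V(\gamma_0)}+o(1)$. By Lemma 3, clipping the final $m$ gives $|v-w|\le3\sqrt{V(\Gamma)N}$ whp. Finish with Lemma 2(b).

The total time is at most
$$\tau_O+C\eta+\Delta\sqrt{V(\gamma_0)}+CV(\Gamma)^{1/4}+o(1),$$
and the failure probability is at most $200\eta+CV(\Gamma)^{1/8}+o(1)$, with $C$ absolute. Choosing $\eta$, then $\Gamma$, then $\Delta$ makes both corrections arbitrarily small. Letting these parameters vary sufficiently slowly with $N$ gives success whp within time $\tau$.

*Resources.* The student stores a bounded number of vectors and counters. Store all numbers as multiples of $(NL)^{-10}$, truncated at $(NL)^{10}$, and recompute each unit vector $J$ from the stored vector. Outside an event of probability $O((NL)^{-7})$, all input coordinates are below $NL$ in absolute value. Then nothing is truncated, and each step or stage is perturbed by $O((NL)^{-7})$.

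This perturbation is absorbed by the gap between 45 and 50 in Lemma 2(a), by the gap between $3/16$ and $1/4$ in Lemma 2(b), and by the error allowed in calibration. The memory is therefore $O(N\ln NL)$ bits.

We count an evaluation of an elementary function or of $\Phi$ as one operation. Each example costs $O(N)$ operations, the scale search costs $O(LN^{5/3})$, and each computation of $m$ costs $O(LN)$. The total is $O(LN^2)=O(NP)$. ∎

### C. The Information Retained from One Stage

We now show that a short message retains, to first order in $\Delta$, no more information than (5) does. Posterior replicas were used in [9] to bound the information in a finite message, with an additive error of order $N$. A sharp threshold requires the exact coefficient of $\Delta N$.

For the rest of this section, $\gamma\in[\gamma_0,\Gamma]$. Constants may depend on $\gamma_0$ and $\Gamma$, but not on $\Delta$.

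**Lemma 4.** *Fix $B$. Let $m,J,\theta,n$ be as above, and let $\nu=\bigotimes_i\nu_{B_i,\gamma}$. Draw the teacher from any law $\mu$ on $\mathcal A^N$ whose support satisfies*
$$|\chi-1|\le\epsilon_N,\qquad|w|^2\sin^2\vartheta\ge NV/2,\tag{8}$$
*where $\epsilon_N\to0$. Let $\mathcal M$ be a function of $Z=(z^1,\dots,z^n)$ with at most $e^M$ values, where $1\le M=o(N^2)$. Then, uniformly in $B,\mu,\mathcal M$,*
$$I(w;\mathcal M)\le\tfrac12\Delta VN+C\Delta\,[\mathrm{KL}(\mu\|\nu)+\Delta N]+o(N).$$

*Proof.* Let $A=\lceil\sqrt M\rceil$, so that $A$ and $M/A$ are $o(N)$. Given $Z$, draw independent posterior samples $W=(w^1,\dots,w^A)$. Each pair $(w^a,Z)$ has the law of $(w,Z)$. Conditional independence and subadditivity of entropy give
$$A\,I(w;Z|\mathcal M)\ge I(W;Z|\mathcal M)\ge I(W;Z)-M .$$

Let $Q$ make the $z^j$ independent, each with density $2\Phi(t_j)$ relative to the standard Gaussian. Then
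$$I(w;Z)=-n\,\mathbb E\ln\Phi(t)-\mathrm{KL}(P_Z\|Q),$$
$$I(W;Z)=\mathbb E\,\mathrm{KL}(P_{Z|W}\|Q)-\mathrm{KL}(P_Z\|Q).$$
In particular, $I(w;Z)\le C\Delta N$ by (7). Since $I(w;\mathcal M)=I(w;Z)-I(w;Z|\mathcal M)$,
$$I(w;\mathcal M)\le-n\,\mathbb E\ln\Phi(t)-A^{-1}\,\mathbb E\,\mathrm{KL}(P_{Z|W}\|Q)+M/A.\tag{9}$$

We bound the middle term with a test function. For $p\ge0$ define
$$\Lambda(p)=\sup_x[\ln\Phi(x)-px]-p^2/2 .$$
If $u$ is Gaussian with any mean and with standard deviation $s\ge0$, completing the square gives
$$\mathbb E[e^{-pu};u>0]\le e^{\Lambda(ps)}.\tag{10}$$
Concavity of $\ln\Phi$ gives
$$\Lambda(f(x))=\ln\Phi(x)-xf(x)-f(x)^2/2,\qquad-\Lambda'(f(x))=x+f(x).$$
The last quantity is at most $C/\sqrt{f(x)}$. For $x\ge0$ this follows from $f\le2\varphi$. For $x<0$ it follows from $f\ge f(0)$ and $f(x)(x+f(x))\le1$. Integrating, we get
$$\Lambda(ps)\le\Lambda(p)+C\sqrt p\,(1-s^2)\qquad(0\le s\le1).\tag{11}$$

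Let $b^a,\chi_a$ belong to $w^a$. Let $\Pi_a$ project onto the span of $b^1,\dots,b^{a-1}$, and put
$$s_a^2=1-|\Pi_ab^a|^2,\qquad f_j=f(t_j),\qquad u_{aj}=b^a\cdot z^j+\chi_at_j .$$
Fix $W$. Under $Q$, given $t_j$ and $u_{1j},\dots,u_{a-1,j}$, the variable $u_{aj}$ is Gaussian with variance $s_a^2$. By (10), the function
$$\prod_{a,j}\mathbf 1(u_{aj}>0)\,e^{-f_ju_{aj}-\Lambda(f_js_a)}$$
has $Q$-expectation at most 1. Under the true law, all $u_{aj}$ are positive. The Gibbs inequality therefore gives
$$\mathbb E\,\mathrm{KL}(P_{Z|W}\|Q)\ge-\sum_{a,j}\mathbb E[f_ju_{aj}+\Lambda(f_js_a)].$$
Insert this and (11) into (9). The terms in $\ln\Phi$ cancel, leaving
$$I(w;\mathcal M)\le n\,\mathbb E\big[fg+(\chi-1)ft-\tfrac12f^2\big]+C\max_a\mathbb E\Big[(1-s_a^2)\sum_j\sqrt{f_j}\Big]+o(N).$$

By (6) and (7), the first term is $\frac12\Delta VN+o(N)$. Given $w$, the sum $\sum_j\sqrt{f_j}$ has mean and variance at most $C\Delta N$. So the second term is at most $C\Delta N\max_a\mathbb E(1-s_a^2)+O(\sqrt N)$.

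Since $\Pi_am=0$, condition (8) gives
$$1-s_a^2\le2|\Pi_a(w^a-m)|^2/(NV).$$
Apply (2) to the law of $w^a$ given the earlier replicas. Its expected relative entropy with respect to $\nu$ is
$$\mathrm{KL}(\mu\|\nu)+I(w^a;w^1,\dots,w^{a-1})\le\mathrm{KL}(\mu\|\nu)+I(w;Z).$$
Hence $N\,\mathbb E(1-s_a^2)\le C[\mathrm{KL}(\mu\|\nu)+\Delta N+A]$, and the lemma follows. ∎

### D. No Earlier Transition

*Proof of Theorem 2(ii).* By averaging, we may fix the seed and the signs $S^j$. The student is then a deterministic on-line function of the $z^j$. Choose $\gamma_0,\Gamma$ with $\int_{\gamma_0}^\Gamma\sqrt V>\tau$, and divide this interval into steps $\gamma_k=\gamma_0+k\Delta$. The corresponding stages contain at least $P$ examples, and the student ignores the surplus.

Reveal $B_0=\gamma_0w+\sqrt{\gamma_0}\,G_0$, with independent Gaussian $G_0$, and run (5) on the student's examples. After each stage, write $B_k=\gamma_k(B_0/\gamma_0+d_k)$. Round $d_k$ to $N^{-1}\mathbb Z^N$, and reset it to zero if $|d_k|>3\sqrt{N/\gamma_0}$. Thus $d_k$ takes $e^{O(N\ln N)}$ values.

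By induction with Lemma 3, resets have probability $o(1)$ and each $B_k$ is calibrated, with some Gaussian vector $G_k$. The calibration error is always at most $C(\sqrt N+|G_0|+|G_k|)$. It is therefore $o(\sqrt N)$ in $L^2$ as well.

Let $\mathcal F_k$ consist of $B_0,\dots,B_k$ and the student's states at the ends of the first $k$ stages. Let $\nu_k$ be the product law with fields $B_k$ and precision $\gamma_k$, and define
$$\delta_k=N^{-1}\,\mathbb E\,\mathrm{KL}(P_{w|\mathcal F_k}\|\nu_k),\qquad\delta_0=0 .$$
We have
$$|\partial_\beta\ln\nu_{\beta,\gamma}(w_i)|=|w_i-m_\gamma(\beta)|\le C+C|\beta-\gamma w_i|,$$
because the mode at $\beta=\gamma w_i$ is $w_i$. By Cauchy–Schwarz, the calibration error changes $\mathbb E\ln\nu_k(w)$ by $o(N)$. Consequently
$$\delta_k=\mathcal H(\gamma_k)-N^{-1}H(w|\mathcal F_k)+o(1).\tag{12}$$

The information added in the next stage is a message $\mathcal M$ of $o(N^2)$ bits. By Lemma 3, the event $\mathcal G$ in (8) has probability $1-o(1)$ for a suitable $\epsilon_N\to0$. Revealing its indicator costs at most $\ln2$ in mutual information, and adds at most $\ln2$ to the expected relative entropy.

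On $\mathcal G$, apply Lemma 4 to the conditional law of $w$. On $\mathcal G^c$, bound the information by the conditional entropy of $w$. This contributes at most $\mathbb E[-\ln\nu_0(w);\mathcal G^c]$, which is $o(N)$ because $-\ln\nu_0(w)\le CN+|G_0|^2/2$. Hence
$$N^{-1}I(w;\mathcal M|\mathcal F_k)\le\tfrac12\Delta V(\gamma_k)+C\Delta(\delta_k+\Delta)+o(1).$$

Also $\mathcal H(\gamma_{k+1})-\mathcal H(\gamma_k)\le-\frac12\Delta V(\gamma_{k+1})$. With (12), this gives
$$\delta_{k+1}\le(1+C\Delta)\delta_k+C\Delta^2+\tfrac12\Delta[V(\gamma_k)-V(\gamma_{k+1})]+o(1).$$
There are $(\Gamma-\gamma_0)/\Delta$ stages and the differences of $V$ telescope. So the final value of $\delta_k$ is at most $C\Delta+o(1)$.

Let $v$ be the student's output and $m$ the final mean. Let $\Pi$ project onto $v-m$. By (2),
$$\mathbb E|\Pi(w-m)|^2\le(C\Delta+o(1))N .$$
If $v=w$, the quantity inside the expectation is $|w-m|^2$, which whp exceeds $NV(\Gamma)/2$. Thus $\Pr(v=w)\le C\Delta+o(1)$, and $\Delta$ is arbitrarily small. ∎

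## VI. Batch Learning

### A. The Local Entropy

We use the following case of the theorem of Barbier et al. [4, Theorem 1, in its mutual-information form].

*Let $u\in\mathbb R^N$ have i.i.d. entries from a fixed, centered, nondegenerate law $\pi_0$ with variance $\rho$ and finite third absolute moment. Let $Y_j=F(g^j\cdot u/\sqrt N,h_j)$ for $j\le(\beta+o(1))N$. Here the $g^j$ are standard Gaussian vectors, the $h_j$ are i.i.d. from a fixed law, and these variables and $u$ are independent. Suppose $F$ has finite range and each $F(\cdot,h)$ is continuous almost everywhere. Then*
$$\frac{I(u;Y|g)}N\to\inf_{0\le x\le\rho}\ \sup_{\gamma\ge0}\Big[I_0(\gamma)-\frac{\gamma x}2+\beta I_1(x)\Big],\tag{13}$$
*where, for independent standard Gaussians $g_1,g_2$,*
$$I_0(\gamma)=I(u_1;\sqrt\gamma u_1+g_1),\qquad I_1(x)=I\big(g_2;F(\sqrt{\rho-x}\,g_1+\sqrt x\,g_2,h)\,\big|\,g_1\big).$$

Our number of examples may be exponential in $N$. However, once the teacher is localized, only $O(N)$ of them matter.

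**Lemma 5.** *Let $\pi_0$ be a centered Gaussian or the uniform law on $\{-\ell,\dots,\ell\}$, with fixed variance $\rho>0$. Let the teacher be $c+u$, where $c$ is deterministic and $|c|\sim\sigma\sqrt N$. Let $u$ have i.i.d. $\pi_0$ entries on $N'=N-o(N)$ given coordinates and vanish elsewhere. Let $\mathcal Z$ be the prior mass of the consistent teachers at time $\tau$. Then, in probability,*
$$-\frac{\ln\mathcal Z}N\to\inf_{0\le x\le\rho}\ \sup_{\gamma\ge0}\Big[I_0(\gamma)-\frac{\gamma x}2+\tau\sqrt x\Big].\tag{14}$$

*Proof.* Let $X$ contain the inputs and the auxiliary randomness attached to them below. For a string of labels $S$, put $\imath(S)=-\ln\Pr(S|X)$. For the true labels this equals $-\ln\mathcal Z$. Expanding $\Pr(S,S'|X)$ in both orders gives
$$\mathbb E|\imath(S)-\imath(S')|\le H(S|S',X)+H(S'|S,X)\le2\sum_jH(S^jS'^j|X).\tag{15}$$

*Reduction to $O(N)$ examples.* For each input let $h=c\cdot\xi/\sqrt N$. This is Gaussian with standard deviation $\sigma'\sim\sigma$. Obtain $g$ from $\xi$ by resampling its component along $c$, so that $g$ is independent of $h$.

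Fix an integer $R$. Keep an example with $|h|\le R$ with probability $\varphi(R/\sigma')/\varphi(h/\sigma')=1-o(1)$, and keep no others. The kept values of $h$ are uniform on $[-R,R]$. Divide this interval into cells of length $R^{-4}$, and let $\bar h$ be the midpoint of the cell containing $h$. Define
$$S'=\operatorname{sign}(\bar h+g\cdot u/\sqrt{N'})$$
for kept examples, and $S'=\operatorname{sign}h$ for the rest.

Let $p(h)=\Pr(S\ne S'|h)$. For $|h|\le R$ we have $u\cdot(\xi-g)=O_P(1)$, and $g\cdot u/\sqrt{N'}$ is asymptotically $\mathcal N(0,\rho)$. So $p(h)\le CR^{-4}+o(1)$, uniformly on this range.

For $|h|>R$, a disagreement requires $|u\cdot\hat c|\ge|c|/2$ or $|u\cdot\xi^\perp|\ge|h|\sqrt N/2$. Here $\xi^\perp$ is the part of $\xi$ orthogonal to $c$. Fourth moments give $p(h)\le C\sigma^{-4}N^{-2}+Ch^{-4}$.

The binary entropy satisfies $h_2(p)\le2\sqrt p$, the density of $h$ is at most $C/\sigma$, and $P\le C\sigma N$. Hence (15) yields
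$$\mathbb E|\imath(S)-\imath(S')|\le CN/R+o(N).\tag{16}$$

*The mean.* The number of kept examples is $\beta N+o(N)$ in $L^1$, where $\beta=2R\tau/(\sqrt{2\pi}c_0)$. Adding or deleting an example changes $\imath(S')$ by at most $\ln2$ in $L^1$. We may therefore take exactly $\lfloor\beta N\rfloor$ examples.

With $Y=(\bar h,S')$ we have $I(u;Y|g)=\mathbb E\,\imath(S')$. Formula (13) applies, with
$$\beta I_1(x)=\frac\tau{\sqrt{2\pi}c_0}\,\mathbb E\,R^{-4}\sum_{\bar h}h_2\Big(\Phi\Big(\frac{\bar h+\sqrt{\rho-x}\,g_1}{\sqrt x}\Big)\Big).$$
The summand is unimodal and bounded, so replacing the Riemann sum by the integral over $[-R,R]$ costs $O(R^{-4})$. The integral outside $[-R,R]$ vanishes in expectation as $R\to\infty$, uniformly in $x\le\rho$. Integration by parts gives $\int h_2(\Phi)=2\int\varphi f=\sqrt{2\pi}c_0$. Hence $\beta I_1(x)\to\tau\sqrt x$ uniformly as $R\to\infty$.

*Concentration.* Fix $R$. Replace the $k$-th smallest of the $N'$ random entries of $u$ by the quantile of $\pi_0$ of order $k/(N'+1)$, breaking ties at random. The resulting $u^\circ$ is a uniformly random permutation of a fixed vector, and $|u-u^\circ|=o_P(\sqrt N)$. Each kept label changes with probability $o(1)$. By (15), the new labels $S^\circ$ satisfy $\mathbb E|\imath(S')-\imath(S^\circ)|=o(N)$.

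By permutation symmetry, the law of $\imath(S^\circ)$ given $u^\circ$ does not depend on $u^\circ$. Deleting one example changes $\imath(S^\circ)$ by minus the logarithm of the conditional probability of its label. The Efron–Stein inequality over the examples gives
$$\operatorname{Var}\imath(S^\circ)\le\beta N\max_p\,[p\ln^2p+(1-p)\ln^2(1-p)]=O(N).$$
So $\imath(S')/N$ converges in $L^1$ to the value in (13). Letting $R\to\infty$ in (16) completes the proof. ∎

### B. Discrete Competitors

Fix $\ell$ and put $q=2\ell+1$. Split $\mathcal A$ into consecutive blocks of $q$ values and a remainder of fewer than $q$ values. Let $c(w)_i$ be the center of the block of $w_i$, or $w_i$ itself if it lies in the remainder. Whp only $o(N)$ coordinates lie in the remainder. Given a typical $c(w)$, we are in the setting of Lemma 5.

Let $\mathcal N_\ell$ count the consistent $v\in\mathcal A^N$ with $c(v)=c(w)$. Since $\ln q-I_0=\mathcal H_\ell$, we have, in probability,
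$$\frac{\ln\mathcal N_\ell}N\to\Sigma_\ell=\sup_{0\le x\le\rho}\ \inf_{\gamma\ge0}\Big[\mathcal H_\ell(\gamma)+\frac{\gamma x}2-\tau\sqrt x\Big].\tag{17}$$

*If $\tau\ge\tau_B$, then $\Sigma_\ell=0$ for every $\ell$.* For $x>0$, take $\gamma=\tau/\sqrt x$. The bracket is then at most $\mathcal H(\gamma)-\tau^2/(2\gamma)\le0$. For $x=0$, the infimum is zero.

*If $\tau<\tau_B$, then $\Sigma_\ell>0$ for large $\ell$.* Choose $\gamma_1$ with $2\gamma_1\mathcal H(\gamma_1)>\tau^2$, and take $x=V_\ell(\gamma_1)$. By convexity the infimum is attained at $\gamma_1$. It is at least $\mathcal H_\ell(\gamma_1)-\tau^2/(2\gamma_1)$, which is positive for large $\ell$.

Apart from the negligible case $w=0$, the posterior is uniform on the consistent vectors. If there are $\mathcal N$ of them, the best success probability is $\mathbb E[1/\mathcal N]+o(1)$. This proves Theorem 1(ii) for $\tau<\tau_B$.

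### C. The Continuous Version Space

Let $\Omega$ be the fraction of the unit sphere that is consistent. Let $\Omega_K$ be the part of this fraction within angle $K/\sigma$ of the teacher. By rotation invariance, their laws do not depend on the teacher.

**Lemma 6.** *For fixed $\tau$ and every sufficiently large fixed $K$, both $\Omega$ and $\Omega_K$ equal $\sigma^{1-N}(\tau\sqrt e)^{-N}e^{o_P(N)}$.*

*Proof.* For any fixed $\epsilon>0$ and sufficiently large $K$,
$$\mathbb E(\Omega-\Omega_K)\le C\sqrt N\int_{K/\sigma}^\pi\vartheta^{N-2}e^{-P\vartheta/\pi}\,d\vartheta\le\sigma^{1-N}\epsilon^N .$$
It therefore suffices to bound $\Omega$ from below and $\Omega_K$ from above.

Use the teacher $w=c+u$ of Lemma 5, with $\pi_0=\mathcal N(0,\rho)$ and $N'=N$. The limit in (14) is
$$\inf_{0<x\le\rho}\Big[\frac12\ln\frac\rho x-\frac12+\frac x{2\rho}+\tau\sqrt x\Big]=\ln(\tau\sqrt{e\rho})+O(1/\rho).\tag{18}$$
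A sphere of radius $(1+o(1))\sigma\sqrt N$ has area $\sigma^{N-1}(2\pi e)^{N/2}e^{o(N)}$.

A posterior sample $u'$ has the prior as its marginal law. So whp at least half of $\mathcal Z$ comes from points with $|u'|^2=(\rho+o(1))N$. There the prior density is $(2\pi e\rho)^{-N/2}e^{o(N)}$, and $|c+u'|=|c|+O(\sqrt N)$. Hence whp
$$\mathcal Z\le\Omega\,\sigma^{N-1}\rho^{-N/2}e^{o(N)}.$$

Conversely, consider the consistent points within angle $K/\sigma$ of $w$ whose norm is within 1 of $|w|$. Whp they lie within $2K\sqrt N$ of $w$. For $\rho\ge1$, the prior density there is at least $(2\pi e\rho)^{-N/2}e^{-C_KN/\sqrt\rho}$. Hence whp
$$\mathcal Z\ge\Omega_K\,\sigma^{N-1}\rho^{-N/2}e^{-C_KN/\sqrt\rho-o(N)}.$$
Insert (18) in both bounds and let $\rho\to\infty$. ∎

## VII. Large Synaptic Depth

The consistent vectors form a cone whose length inside the cube $[-L,L]^N$ is of order $L\sqrt N$. At exponential depth, this length contributes to the entropy. The cone can then contain lattice points far from the teacher even when it contains none nearby. In this section $(\ln L)/N\to\lambda<\infty$.

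### A. The Volume Obstruction

*Proof of Theorem 1(ii) for $\tau<\sqrt{2\pi}e^\lambda$.* Let $U_w$ be the set of consistent points of norm at most $|w|$ and within angle $K/\sigma$ of $w$. By Lemma 6,
$$\operatorname{vol}U_w=\sigma(\sqrt{2\pi}/\tau)^Ne^{o_P(N)}.$$
So, for some $\epsilon>0$, whp $\operatorname{vol}U_w\ge e^{\epsilon N}$.

Every $U_w$ lies within $2K\sqrt N$ of the cube. Integrating $\exp(-\mathrm{dist}^2/L)$ shows that this neighborhood has volume at most
$$e^{4K^2N/L}(2L+\sqrt{\pi L})^N=(2L+1)^Ne^{o(N)}.$$

Fix the inputs and the student's seed. Distinct teachers that are learned perfectly have distinct label strings, so their sets $U_w$ are disjoint. Hence at most a fraction $e^{-\epsilon N+o(N)}$ of all teachers are learned perfectly and have $\operatorname{vol}U_w\ge e^{\epsilon N}$. ∎

### B. Nearly Parallel Lattice Vectors

We separate the scales that are close to rationals of small denominator from the others, as in the theory of least common denominators [13]. Let $\mathcal T=[0,2]\cap(LN)^{-1}\mathbb Z$. Call $y\in\mathcal T$ *resonant* if $\|ky\|\le N/L$ for some $1\le k\le N$. Each $k$ contributes $O(N^2)$ points, so there are $O(N^3)$ resonant scales.

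For nonzero $v\in\mathcal A^N$, let $y(v)\in\mathcal T$ be nearest to $|v|/|w|$. Call $v$ resonant if $y(v)$ is. Let $\mathcal W$ be an event of probability $1-o(1)$, depending only on $w$, on which the empirical law of the $w_i/L$ is within $o(1)$ of the uniform law on $[-1,1]$.

**Lemma 7.** *Fix $r>0$.*

*(a) On $\mathcal W$, the expected number of nonresonant $v\in\mathcal A^N$ within angle $r/\sigma$ of $w$ is at most $(\sqrt{2\pi e}\,re^\lambda)^Ne^{o(N)}$.*

*(b) There is $r_0=r_0(\lambda)>0$ such that, if $r\le r_0$, then whp every nonzero $v\in\mathcal A^N$ within this angle is resonant and satisfies $|v-w|\le Cr\sqrt N$.*

*Proof.* On $\mathcal W$, any $v$ within this angle satisfies
$$|v-y(v)w|\le|v|r/\sigma+1=o(L\sqrt N).$$
Since $v$ lies in the cube, this forces $y(v)\le1+o(1)$. Therefore
$$|v-y(v)w|\le(r+o(1))\sqrt N.\tag{19}$$

Poisson summation gives
$$\Theta(x):=\sum_{d\in\mathbb Z}e^{-(x-d)^2/2r^2}=\sqrt{2\pi}\,r\sum_{k\in\mathbb Z}e^{-2\pi^2r^2k^2}\cos2\pi kx .$$
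By (3), $\mathbb E\,\Theta(yw_1)=\sqrt{2\pi}\,r+o(1)$, uniformly over nonresonant $y$. The number of integer vectors within $(r+o(1))\sqrt N$ of $yw$ is at most $e^{N/2+o(N)}\prod_i\Theta(yw_i)$. Taking expectations and summing over the $O(LN)$ scales proves (a).

For small $r_0$, part (a) excludes nonresonant vectors whp. By Hoeffding's inequality, whp
$$N^{-1}\sum_i\cos2\pi yw_i=D(y)+o(1)$$
for all resonant $y$. For $y=y(v)$, (19) shows that this average is at least $1-Cr^2$. By (3), $y(v)$ is within $Cr/\sigma$ of 0 or of 1.

Suppose it is near 0, and put $x=|v|\hat w$. For small $r_0$, every coordinate of $x$ is below $1/2$ in absolute value. The origin is then the nearest lattice point to $x$, so $|v-x|\ge|x|=|v|$. This contradicts $|v-x|\le|v|r/\sigma$. Hence $y(v)$ is within $Cr/\sigma$ of 1, and (19) gives (b). ∎

### C. Perfect Learning

*Proof of Theorem 1(i).* Fix $\tau>\tau_c$. We build a student that uses arbitrarily little time beyond $\tau$ and fails with arbitrarily small probability.

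*Step 1: for fixed $K$, whp every consistent lattice vector within angle $2K/\sigma$ of $w$ is resonant.* By Lemma 6, whp $\Omega\le\Omega_+$ for a deterministic $\Omega_+=\sigma^{1-N}(\tau\sqrt e)^{-N}e^{o(N)}$.

Given $w$, let $\psi(\vartheta)$ be the probability that a fixed vector at angle $\vartheta$ is consistent and that $\Omega\le\Omega_+$. The consistent cone is convex, so $\psi$ is nonincreasing. Its average over the sphere is at most $\Omega_+$. A cap of radius $r/\sigma$ has measure $(r/\sigma)^{N-1}e^{o(N)}$, so
$$\psi(r/\sigma)\le(r\tau\sqrt e)^{-N}e^{o(N)}.$$

By Lemma 7(a), on $\mathcal W\cap\{\Omega\le\Omega_+\}$ the expected number of consistent nonresonant vectors at angles in $[r/\sigma,(1+\eta)r/\sigma]$ is at most
$$\big[(1+\eta)\sqrt{2\pi}\,e^\lambda/\tau\big]^Ne^{o(N)}.$$
This tends to zero for small $\eta$. Finitely many such shells cover $[r_0/\sigma,2K/\sigma]$, and Lemma 7(b) covers smaller angles.

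*Step 2: a short list.* Apply Lemma 2(a) to the same examples. It gives a unit vector $J$ within angle $K/\sigma$ of $w$ with probability at least $1-C/K$. Collect the values $\lfloor|v|\rfloor$ of all consistent $v\in\mathcal A^N$ within angle $K/\sigma$ of $J$. On this event and that of Step 1, there are $O(N^3)$ values, and $\lfloor|w|\rfloor$ is among them. Multiplying $J$ by each gives $O(N^3)$ vectors. One of them, $\tilde w$, satisfies $|\tilde w-w|\le2K\sqrt N$.

Extend the blocks of Section VI B to a partition of $\mathbb R$ into intervals of length $q$. If $|\tilde w_i-w_i|<\sqrt q$, the two block indices differ by at most 1, and they differ only if $w_i$ is within $\sqrt q$ of a boundary. Otherwise they differ by at most $2|\tilde w_i-w_i|^2/q$. So whp the two index vectors are at $\ell_1$ distance at most
$$N(Cq^{-1/2}+8K^2/q).$$
The indices determine $c(w)$ up to $q^{o(N)}$ choices for the remainder coordinates.

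Fix $\epsilon>0$. For large $q$, we obtain from the data at most $e^{\epsilon N}$ candidates for $c(w)$. For each candidate, list its consistent vectors if there are at most $e^{\epsilon N}$ of them. Since $\tau>\tau_B$, (17) shows that the true candidate passes this test whp. The result is a list of at most $e^{2\epsilon N}$ vectors that contains $w$ with probability at least $1-C/K-o(1)$.

*Step 3: the teacher.* Test the list on $\lceil\sqrt\epsilon\,\sigma N\rceil$ fresh examples. A vector at angle above $3\pi\sqrt\epsilon/\sigma$ survives with probability at most $e^{-3\epsilon N}$, so whp none does. For small $\epsilon$, Lemma 7(b) shows that every survivor satisfies $|v-w|\le C\sqrt{\epsilon N}$. Apply Lemma 2(b) to any survivor.

The extra time is $O(\epsilon^{1/4})$, and the total failure probability is at most $C/K+C\epsilon^{1/8}+o(1)$. Since $K$, $\epsilon$ and $\tau>\tau_c$ were arbitrary, the best success probability tends to 1 at every time above $\tau_c$. Thus $\mathbb E[1/\mathcal N]\to1$, which means that $\mathcal N=1$ whp. ∎

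## VIII. Conclusions

For a uniform teacher of diverging, subexponential depth and Gaussian inputs, the number of examples per weight needed for perfect learning is linear in $L$, with a coefficient independent of $N$. Restricting the student to one pass and subquadratic memory raises the coefficient from $\kappa_B$ to $\kappa_O$. Within that class, clipping a continuous precursor, the strategy studied in [1], is optimal once the training uses the lattice and the norm is estimated from the precursor. The continuous version space takes control of the batch threshold only at $L=e^{\lambda_*N}$.

Several questions remain open. Our batch student is not efficient, and we do not know whether $\kappa_B$ can be reached in polynomial time. A memory of order $N^2$ bits may interpolate between the two thresholds. We have not treated superexponential depth, non-Gaussian inputs or continuous output units.
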